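# Closing a Small Duality Gap in the Optimal Power Flow Problem with One Convex Cut

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lavaei and Low proved that the optimal power flow (OPF) problem is solved by its semidefinite dual when the optimal dual matrix has a zero eigenvalue of multiplicity 2. We extend this theorem to higher multiplicities and to instances with a positive duality gap. From a dual solution we build one second-order cone constraint and add it to the semidefinite relaxation. The resulting convex problem returns a global optimum provided that the relaxation is nondegenerate and its gap is at most an explicit threshold. The threshold is positive when the binding constraints are independent. This condition is strictly weaker than that of Lavaei and Low. It places no restriction on topology, loading or the signs of prices, and it allows linear costs. Without the bound on the gap, OPF is NP-hard already at multiplicity 4. Without nondegeneracy, but under a uniform independence assumption, we obtain an approximation scheme that is exponential only in the number of small eigenvalues of the dual matrix.

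**Index Terms—** Optimal Power Flow, Duality Gap, Semidefinite Programming, Valid Inequality, Global Optimization.

## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest operating point of a power network within limits on powers and voltages. It is NP-hard even on trees [2]. Lavaei and Low [1] showed that its Lagrangian dual is a semidefinite program, and that this program solves OPF if the optimal dual matrix has the smallest possible null space (condition C1 below). Small networks with a positive duality gap were found soon afterwards [3], [4].

Later work has gone in two directions. The first identifies instances with zero gap. These include radial networks under conditions on the limits [5], [6] and special meshed networks [7]; see the survey [8]. Under a constraint qualification, C1 also survives small changes of the data [9]. None of these results applies once the gap is positive.

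The second direction modifies the relaxation. Penalty terms [7] produce feasible points that need not be optimal, and valid inequalities [4], [10] tighten the bound. The moment hierarchy is generically exact at some finite order, but the theorem gives no bound on that order [11]. Its frequent success at order two on OPF is an experimental finding [12], [13].

This paper shows that a small gap can be removed exactly. Our main result (Theorem 1) gives a condition C2 under which OPF is equivalent to its semidefinite relaxation with one additional convex constraint. C2 requires that the relaxation be nondegenerate and that the gap be at most an explicit threshold. It is implied by C1, and it holds in a full neighborhood of every nondegenerate, regular instance with zero gap (Theorem 6). We know of no earlier criterion that uses the solution of the first relaxation to guarantee exactness of a polynomial-size convex problem when the gap is positive. Like C1, condition C2 is checked after the relaxation is solved. Its threshold may be small in large networks.

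Several ingredients have precedents. The cut rests on the identity $W^2=\mathrm{tr}(W)W$ for rank-one matrices, which Anjos and Wolkowicz [14] used in a second lifting of Max-Cut. Convexifying a problem with a semidefinite dual solution is the idea behind quadratic convex reformulation [15]. Our nondegeneracy is a quantitative form of the dual nondegeneracy of [16].

Section II states the main result and Section III proves it. Section IV examines condition C2, Section V gives extensions, and Section VI works out an example. Longer proofs are in the Appendix.

*Notations:*

- $*$ is the conjugate transpose and $|\cdot|$ is the Euclidean norm.
- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms.
- $e_k$ is the $k$th basis vector, $E_k:=e_ke_k^T$, and $I$ is the identity matrix.

## II. Problem Formulation and Main Result

### A. Problem formulation

Consider a network with $n\ge2$ buses, none of them isolated, and admittance matrix $Y$. For a voltage vector $V$, the net active power $p_k$, the net reactive power $q_k$ and $|V_k|^2$ have the form $V^*QV$, with $Q$ respectively equal to

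$$\tfrac12(Y^*E_k+E_kY),\qquad \tfrac1{2\mathrm i}(Y^*E_k-E_kY),\qquad E_k .$$

List these nonzero Hermitian matrices as $Q_1,\dots,Q_{3n}$ and put $g_j(W):=\mathrm{tr}(Q_jW)$. Given finite limits, define

$$\mathcal W:=\{W\succeq0:\ g_j^{\min}\le g_j(W)\le g_j^{\max}\ \text{for all } j\},\qquad F(W):=\sum_j f_j(g_j(W)).$$

Each $f_j$ has degree at most two, with quadratic coefficient $c_j\ge0$. It vanishes unless $g_j$ is the active power of a generator bus. Let $\mathcal E$ be the set of indices whose two limits coincide, such as the powers at load buses.

**OPF:** minimize $F(VV^*)$ subject to $VV^*\in\mathcal W$.

This is the problem of [1]. Denote its optimal value by $F^{\rm opt}$. We assume throughout:

**C0:** OPF is feasible and $V=0$ is not feasible.

Thus $\mathcal W$ is compact, and we may fix constants with $0<T_{\min}\le\mathrm{tr}\,W\le T_{\max}$ on $\mathcal W$.

### B. Main result

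For $y\in\mathbf R^{3n}$, let $A(y):=\sum_jy_jQ_j$. The two convex problems of [1] can be written as follows.

**Relaxed OPF:** minimize $F(W)$ over $W\in\mathcal W$.

**Dual OPF:** maximize $\sum_j\min\{f_j(t)-y_jt:\ g_j^{\min}\le t\le g_j^{\max}\}$ subject to $A(y)\succeq0$.

They have the same value $d$ [1]. The *duality gap* is $\gamma:=F^{\rm opt}-d$.

Suppose that Dual OPF has an optimal solution $y^0$, and let $W^0$ solve Relaxed OPF. Put

$$A^0:=A(y^0),\quad g_j^0:=g_j(W^0),\quad m_j:=f_j'(g_j^0)-y_j^0,\quad X^0:=W^0/\mathrm{tr}\,W^0 .$$

The number $m_j$ is the multiplier of the limits on $g_j$. The real $2n\times2n$ dual matrix of [1] has every eigenvalue of $A^0$ twice. The main theorem of [1] therefore says that OPF is solved, with $\gamma=0$, under the following condition.

**C1:** For some dual optimal solution, the null space of $A^0$ has complex dimension 1.

To construct the cut, choose any set $\mathcal B$, possibly empty, of indices $j\notin\mathcal E$ with $m_j\ne0$. For Hermitian $X$ and real $\tau$, define

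$$s_j(X,\tau):=g_j(X)-\tau g_j^0,\qquad \beta_j:=\frac{|m_j|T_{\min}}{2(g_j^{\max}-g_j^{\min})}\quad(j\in\mathcal B),$$

$$H(X,\tau):=\mathrm{tr}(A^0X^2)+\sum_{j\in\mathcal B}\beta_js_j(X,\tau)^2,$$

$$\mathcal K:=\{(X,\tau):\ \mathrm{tr}X=0,\ \ s_j(X,\tau)=0\text{ for }j\in\mathcal E\}.$$

We call the relaxation *nondegenerate* if there is an $\alpha>0$ such that

$$H(X,\tau)\ge\alpha\|X\|_F^2\quad\text{on }\mathcal K. \tag{1}$$

Finding such an $\alpha$ is an eigenvalue problem. Put $C:=A^0-\alpha I$.

**Cut OPF:** minimize $F(W)$ over $W\in\mathcal W$ subject to

$$\mathrm{tr}(CW^2)+\sum_{j\in\mathcal B}\beta_j\big(g_j(W)-g_j^0\big)^2\le\mathrm{tr}(W)\Big[\mathrm{tr}(CW)+\frac12\sum_{j\in\mathcal B}m_j\big(g_j(W)-g_j^0\big)\Big]. \tag{2}$$

Although $C$ is not positive semidefinite, (2) is a second-order cone constraint on $\mathcal W$ (Theorem 2).

**Algorithm for Solving OPF:**

1) Solve Relaxed OPF and Dual OPF.
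2) Choose $\mathcal B$ and find $\alpha>0$ satisfying (1).
3) Solve Cut OPF.
4) If its solution has the form $VV^*$, return $V$.

Any returned $V$ is globally optimal, because Cut OPF is a relaxation of OPF. To say when Step 4 succeeds, we need a measure of independence of the constraints. For $\eta\in\mathbf R^{3n}$ and an index set $\mathcal J$, let

$$N(\eta):=\max\Big\{\|A(\eta)\|,\ \max_j|\eta_j|\,\|Q_j\|\Big\},$$

$$r_{\mathcal J}(X):=\min\{\|A(\eta)X\|_F:\ N(\eta)=1,\ \eta_j=0\text{ for }j\notin\mathcal J\},$$

with $r_\emptyset:=1$. The function $r_{\mathcal J}$ is 1-Lipschitz in the Frobenius norm, and it is at most 1 when $\|X\|_F\le1$. For a unit vector $u$, $r_{\mathcal J}(uu^*)>0$ means that the gradients $Q_ju$, $j\in\mathcal J$, are linearly independent over $\mathbf R$.

Let $\mathcal J(t)$ be the set of $j$ such that $g_j$ reaches a limit at some $W\in\mathcal W$ with $F(W)\le d+t$. Finally, put $\chi:=\|Y\|^2\max_jc_j$ and fix a positive number $L\ge\|A^0\|+4\chi T_{\max}$.

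**C2:** For some dual optimal solution and some $\mathcal B$, there are $\alpha>0$ and $\rho\in[0,1]$ such that, with

$$\gamma_0:=\frac{\alpha^2\rho^2T_{\min}}{9L},$$

(i) inequality (1) holds, $\alpha\le L$, and $\alpha\le|m_j|\,\|Q_j\|$ for $j\in\mathcal B$;

(ii) $r_{\mathcal J(\gamma_0)}(X^0)\ge\rho$;

(iii) $\gamma\le\gamma_0$.

Part (i) can be met whenever the relaxation is nondegenerate. Part (ii) always holds with $\rho=0$. It holds with some $\rho>0$ if $r_{\mathcal J(0)}(X^0)>0$, since $\mathcal J(t)=\mathcal J(0)$ for small $t$ by compactness. Part (iii) can be verified from a good feasible point, or from $W^0$ alone (Theorem 5).

**Theorem 1:** Condition C1 implies C2. If C2 holds, then

1) Cut OPF and OPF have the same optimal value.
2) Every solution of Cut OPF has the form $VV^*$, where $V$ is a global solution of OPF.
3) If $\rho>0$, every feasible point $W$ of Cut OPF satisfies $F(W)-F^{\rm opt}\ge\alpha(\mathrm{tr}\,W-\|W\|)$.

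## III. Convex Relaxations of OPF

### A. Structure of Cut OPF

Complementary slackness gives $A^0W^0=0$, and $m_j(t-g_j^0)\ge0$ for every $t$ within the limits of $g_j$. Expanding the cost around $W^0$ yields, for every Hermitian $W$,

$$F(W)-d=\mathrm{tr}(A^0W)+\sum_jm_j\big(g_j(W)-g_j^0\big)+\sum_jc_j\big(g_j(W)-g_j^0\big)^2. \tag{3}$$

Every term on the right is nonnegative on $\mathcal W$.

For $W\in\mathcal W$, we write $T:=\mathrm{tr}\,W$, $X:=W/T$, $\tau:=1/T$ and $s_j:=s_j(X,\tau)$. We also put $\tau^0:=1/\mathrm{tr}\,W^0$. Dividing (2) by $T^2$ gives the equivalent form

$$H(X,\tau)+\alpha(1-\|X\|_F^2)\le\mathrm{tr}(A^0X)+\frac12\sum_{j\in\mathcal B}m_js_j. \tag{4}$$

The pair $(X-X^0,\tau-\tau^0)$ lies in $\mathcal K$. Since $A^0X^0=0$ and $s_j(X^0,\tau^0)=0$, inequality (1) gives

$$H(X,\tau)=H(X-X^0,\tau-\tau^0)\ge\alpha\|X-X^0\|_F^2. \tag{5}$$

Let $\zeta:=1-\|X^0\|$. This is the fraction of the trace of $W^0$ outside its largest eigenvalue.

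**Theorem 2:** Suppose that (1) holds. Then

1) On $\mathcal W$, (2) is a rotated second-order cone constraint of dimension $O(n^2)$.
2) Every rank-one $W\in\mathcal W$ satisfies (2) and

$$\alpha T_{\min}\|X-X^0\|_F^2\le F(W)-d. \tag{6}$$

3) The value of Cut OPF lies between $d+\alpha T_{\min}\zeta^2$ and $F^{\rm opt}$.

*Proof:* 1) By (1), there is a linear map $S$ such that $H(D,t)-\alpha\|D\|_F^2=|S(D,t)|^2$ for $(D,t)\in\mathcal K$. The difference $\|X\|_F^2-\|X-X^0\|_F^2$ is affine in $X$. By the equality in (5), constraint (4) thus reads $|S(X-X^0,\tau-\tau^0)|^2\le\ell(X,\tau)$ with $\ell$ affine. Multiplying by $T^2$ gives

$$|S(W-TX^0,\,1-T\tau^0)|^2\le T\cdot\big(T\ell(X,\tau)\big).$$

The argument of $S$ and both factors on the right are affine in $W$, and $T>0$.

2) On $\mathcal W$ we have $m_js_j\ge0$ and $|s_j|\le(g_j^{\max}-g_j^{\min})/T_{\min}$. Hence $\beta_js_j^2\le m_js_j/2$ for $j\in\mathcal B$. If $W$ has rank one, then $X^2=X$, and (4) follows.

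For any $W\in\mathcal W$ satisfying (4), relations (3) and (5) give

$$F(W)-d\ge\alpha T\big(\|X-X^0\|_F^2+1-\|X\|_F^2\big). \tag{7}$$

For rank one, this implies (6).

3) The upper bound follows from part 2. The bracket in (7) equals $1-2\mathrm{tr}(XX^0)+\|X^0\|_F^2$, which is at least $(1-\|X^0\|)^2=\zeta^2$. ∎

### B. Proof of Main Result Theorem 1

We first show that Cut OPF is exact if the true prices are close to $y^0$. We then show that a small gap forces them to be close.

Let $\hat V$ be feasible for OPF, and put $\hat W:=\hat V\hat V^*$, $\hat g_j:=g_j(\hat W)$ and $u:=\hat V/|\hat V|$. We call $(\hat V,\hat y)$ a *KKT pair* if:

- the matrix $\hat A:=A(\hat y)$ satisfies $\hat A\hat V=0$;
- the numbers $\hat m_j:=f_j'(\hat g_j)-\hat y_j$ satisfy $\hat m_j(t-\hat g_j)\ge0$ for all $t$ within the limits of $g_j$.

The matrix $\hat A$ may be indefinite.

**Theorem 3:** Suppose that (1) holds. Let $(\hat V,\hat y)$ be a KKT pair with $\hat m_j/m_j\ge1/2$ for $j\in\mathcal B$. Assume that, for some $\nu>0$,

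$$\hat A-A^0+(2\alpha-u^*A^0u)I\succeq\nu I. \tag{8}$$

Then, with $P:=I-uu^*$, every feasible point $W$ of Cut OPF satisfies

$$F(W)\ge F(\hat W)+\nu\,\mathrm{tr}(PW). \tag{9}$$

Consequently, $\hat V$ is globally optimal, Cut OPF has value $F^{\rm opt}$, and all its solutions have rank one.

*Proof:* For $j\in\mathcal B$, the multipliers $\hat m_j$ and $m_j$ are nonzero and have the same sign. They belong to the same limit, so $\hat g_j=g_j^0$. Expanding $F$ around $\hat W$ as in (3) and dropping nonnegative terms gives

$$\frac{F(W)-F(\hat W)}T\ge\mathrm{tr}(\hat AX)+\frac12\sum_{j\in\mathcal B}m_js_j. \tag{10}$$

Apply (1) to $(X-uu^*,\,\tau-|\hat V|^{-2})\in\mathcal K$. The result is

$$\mathrm{tr}(CX^2)+\sum_{j\in\mathcal B}\beta_js_j^2\ge2\,\mathrm{Re}(u^*XCu)-u^*Cu .$$

By (4), the left side is at most $\mathrm{tr}(CX)+\frac12\sum_{\mathcal B}m_js_j$. We also have $\mathrm{tr}(PX)=1-u^*Xu$ and

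$$\mathrm{tr}(PCPX)=\mathrm{tr}(CX)-2\,\mathrm{Re}(u^*XCu)+(u^*Cu)(u^*Xu).$$

Therefore

$$\frac12\sum_{j\in\mathcal B}m_js_j\ge-\mathrm{tr}(PCPX)-(u^*Cu)\,\mathrm{tr}(PX)=\mathrm{tr}\Big(P\big[(2\alpha-u^*A^0u)I-A^0\big]PX\Big).$$

Insert this in (10) and use $\hat A=P\hat AP$. Then (8) gives (9).

By Theorem 2, all rank-one points of $\mathcal W$ are feasible for Cut OPF. Moreover, $\mathrm{tr}(PW)=0$ forces $W$ to be a multiple of $uu^*$. The remaining claims follow. ∎

The next lemma allows a penalty matrix $G$, which is needed only in Section V.

**Lemma 1:** Let $G\succeq0$. Let $\hat V$ minimize $F(VV^*)+V^*GV$ over the feasible set of OPF, with value at most $d+\gamma'$. Let $\mathcal J$ contain every $j$ for which $m_j\neq0$ or $\hat g_j$ is at a limit, and assume $r:=r_{\mathcal J}(uu^*)>0$. Put

$$\kappa:=\sqrt{\big(\|A^0+G\|+4\chi T_{\max}\big)\gamma'/T_{\min}}.$$

Then there is a $\hat y$ satisfying the KKT conditions, with $(\hat A+G)\hat V=0$ in place of $\hat A\hat V=0$, such that

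$$N(\hat m-m)\le\kappa/r,\qquad\|\hat A-A^0\|\le\kappa+\kappa/r .$$

*Proof:* The active gradients are independent, so $\hat y$ exists. The vector $\eta:=\hat m-m$ is supported on $\mathcal J$.

Only active powers have $c_j\ne0$. Hence, for real $t_j$, the matrix $\sum_jc_jt_jQ_j$ is the Hermitian part of $DY$, where $D$ is diagonal with entries $c_jt_j$. It follows that

$$\Big\|\sum_jc_jt_jQ_j\Big\|^2\le\chi\sum_jc_jt_j^2. \tag{11}$$

Let $R:=2\sum_jc_j(\hat g_j-g_j^0)Q_j$. Then $\hat A=A^0+R-A(\eta)$, and so

$$A(\eta)u=(A^0+G)u+Ru .$$

Put $a:=\hat V^*(A^0+G)\hat V$ and $b:=\sum_jc_j(\hat g_j-g_j^0)^2$. By (3), $a+b\le\gamma'$. Since $A^0+G\succeq0$, we have $|(A^0+G)u|^2\le\|A^0+G\|\,a/T_{\min}$. By (11), $\|R\|^2\le4\chi b$.

The Cauchy–Schwarz inequality now gives $|(A^0+G)u|+\|R\|\le\kappa$. Thus $rN(\eta)\le|A(\eta)u|\le\kappa$. Finally, $\|\hat A-A^0\|\le\|R\|+N(\eta)$. ∎

*Proof of Theorem 1:* Suppose that C1 holds. Then $A^0W^0=0$ forces $W^0$ to have rank one, so $\gamma=0$. Take $\mathcal B=\emptyset$ and $\rho=0$. A Hermitian $X$ with $\mathrm{tr}(A^0X^2)=0$ is a multiple of $W^0$, and hence vanishes if it is traceless. So C2(i) holds for small $\alpha>0$, and C2 follows.

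Now assume C2, and let $\hat V$ solve OPF.

If $\rho=0$, then $\gamma=0$, so Cut OPF has value $d$. By (3), each of its solutions has $A^0X=0$ and $s_j=0$ for $j\in\mathcal B$. By (5), it has $X=X^0$. Since $\hat W$ is one such solution, all of them have rank one.

If $\rho>0$, then (6), (3) and $\alpha\le L$ give

$$\|uu^*-X^0\|_F^2\le\frac{\gamma_0}{\alpha T_{\min}}\le\frac{\rho^2}9,\qquad u^*A^0u\le\frac{\gamma_0}{T_{\min}}\le\frac\alpha9 .$$

The set $\mathcal J(\gamma_0)$ contains every index that is at a limit at $W^0$ or at $\hat W$. The Lipschitz property gives $r_{\mathcal J(\gamma_0)}(uu^*)\ge2\rho/3$. Apply Lemma 1 with $G=0$ and $\gamma'=\gamma_0$, so that $\kappa\le\alpha\rho/3$. We obtain a KKT pair with

$$N(\hat m-m)\le\alpha/2,\qquad\|\hat A-A^0\|\le5\alpha/6 .$$

By C2(i), the first bound implies $|\hat m_j-m_j|\le|m_j|/2$ for $j\in\mathcal B$. The second implies (8) with $\nu=\alpha$, because $2-\frac56-\frac19>1$. Theorem 3 gives parts 1 and 2. Part 3 follows from (9) and $\mathrm{tr}(PW)\ge\mathrm{tr}\,W-\|W\|$. ∎

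## IV. Discussion: Condition C2

### A. Algebraic structure

**Theorem 4:**

1) The relaxation is nondegenerate if and only if the equations
$$A^0X=0,\qquad\mathrm{tr}X=0,\qquad g_j(X)=\tau g_j^0\quad(j\in\mathcal E\cup\mathcal B) \tag{12}$$
force the Hermitian matrix $X$ to vanish.
2) Suppose that the costs are linear, $\mathrm{rank}\,W^0+\mathrm{rank}\,A^0=n$, and every binding inequality belongs to $\mathcal B$. If $W^0$ is the only solution of Relaxed OPF, then the relaxation is nondegenerate.

*Proof:* 1) Both sides of (1) are positive semidefinite forms. So some $\alpha>0$ works exactly when $H=0$ implies $X=0$ on $\mathcal K$. The zeros of $H$ in $\mathcal K$ are the solutions of (12).

2) Let $(X,\tau)$ solve (12), and put $D:=X-\tau W^0$. The range of $D$ lies in that of $W^0$, and $g_j(D)=0$ for every binding constraint. For small $t$, the matrix $W^0+tD$ is therefore feasible, and it is optimal by (3). Hence $D=0$. Taking traces gives $\tau=0$, so $X=0$. ∎

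If the null space of $A^0$ has complex dimension $k$, then (12) is a linear system in $k^2+1$ real unknowns. Each load bus contributes two equations to it.

### B. Geometric structure

The next theorem shows that, near rank one, the gap is of order exactly $\zeta^2$. It also makes C2 checkable without a feasible point of OPF.

**Theorem 5:** Suppose that C2(i) and C2(ii) hold with $\rho>0$, and that

$$\zeta\le\frac{\alpha\rho^2}{12L}\sqrt{\frac{T_{\min}}{T_{\max}}}.$$

Then $\alpha T_{\min}\zeta^2\le\gamma\le16LT_{\max}\zeta^2/\rho^2\le\gamma_0$. In particular, C2 holds.

**Theorem 6:** Consider an instance with $\gamma=0$ and a nondegenerate relaxation, so that $W^0=V^0V^{0*}$. Assume that:

- $g_j^0\ne0$ for some $j\in\mathcal E\cup\mathcal B$;
- the vectors $Q_jV^0$, $j\in\mathcal J(0)$, are linearly independent over $\mathbf R$.

Then C2 holds for every instance with the same set $\mathcal E$ whose admittances, limits and costs are sufficiently close.

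Thus the set of instances solved by Cut OPF extends across the boundary of the zero-gap set at every boundary point that meets these assumptions.

### C. Limits of the result

Neither the bound on the gap nor nondegeneracy can simply be dropped.

**Theorem 7:** Unless P = NP, no polynomial-time algorithm finds a global solution of OPF on either of the following classes of resistive star networks with linear costs:

1) instances with a nondegenerate relaxation and a null space of $A^0$ of complex dimension 2, that is, multiplicity 4 in the sense of [1];
2) instances with $\gamma=0$.

## V. Discussion: Generalizations

If the relaxation is degenerate, one can still search the low eigenspace of $A^0$. The idea is related to subspace enumeration [17] and to algorithms for quadratic programs with few negative eigenvalues [18]. Here all the constraints may be nonconvex, and the output is exactly feasible.

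For a feasible $V$, let $\mathcal J_V$ consist of those $j$ for which $m_j\ne0$ or $g_j(VV^*)$ is at a limit.

**Theorem 8:** Suppose that Dual OPF has an optimal solution. Let $\bar\gamma\ge\gamma$ and $\bar\rho$ be positive. Assume that $r_{\mathcal J_V}(VV^*/|V|^2)\ge\bar\rho$ for every feasible $V$ of cost at most $d+2\bar\gamma$. Let $k$ be the number of eigenvalues of $A^0$ that do not exceed

$$\frac4{\bar\rho}\sqrt{L\bar\gamma/T_{\min}},$$

and assume $k<n$. Then, for $0<\varepsilon\le\bar\gamma$, a feasible point of cost at most $F^{\rm opt}+\varepsilon$ is obtained by solving at most $(4\|A^0\|T_{\max}/\varepsilon)^{k-1}$ semidefinite programs of the size of Relaxed OPF.

*Proof:* Let $\theta$ be the $(k+1)$th smallest eigenvalue of $A^0$, and let $\Pi$ project onto the span of the first $k$ eigenvectors. Put $h^2:=\varepsilon/(\theta T_{\max})$. The definition of $k$ and the bound $\theta\le L$ imply $h<1$.

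On the unit vectors in the range of $\Pi$, taken modulo phase, use the metric $(1-|w^*w'|^2)^{1/2}$. A ball of radius $t\le1$ has normalized volume $t^{2(k-1)}$. A maximal $h$-separated set therefore has at most $(4/h^2)^{k-1}$ elements, and every point is within $h$ of one of them.

For each $w$ in this set, minimize $F(W)+\mathrm{tr}(G_wW)$ over $\mathcal W$, where $G_w:=\theta(\Pi-ww^*)$. Among the rank-one solutions found, return one with the least $F$.

Let $V$ solve OPF. Some $w$ in the set satisfies $V^*G_wV\le\theta h^2T_{\max}=\varepsilon$. For this $w$, a minimizer $\hat V$ of the penalized OPF has penalized cost at most $F^{\rm opt}+\varepsilon\le d+2\bar\gamma$. Since $\|A^0+G_w\|\le2\|A^0\|$, Lemma 1 gives

$$\|\hat A-A^0\|\le\frac4{\bar\rho}\sqrt{L\bar\gamma/T_{\min}}<\theta .$$

Now $A^0+G_w\succeq\theta(I-ww^*)$, so the second smallest eigenvalue of $\hat A+G_w$ is positive. This matrix annihilates $\hat V$. It is therefore positive semidefinite, with null space spanned by $\hat V$.

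Expanding as in (3), the penalized cost of any $W\in\mathcal W$ exceeds that of $\hat W$ by at least $\mathrm{tr}((\hat A+G_w)W)$. So every solution of this semidefinite program has rank one and satisfies $F\le F^{\rm opt}+\varepsilon$. ∎

The structure of the matrices $Q_j$ enters Theorems 1–6 and 8 only through (11). These theorems therefore hold for any nonzero Hermitian $Q_j$ with $\mathcal W$ compact, where $\chi$ is any constant satisfying (11). In particular, they cover limits on line currents, active line flows and voltage differences.

## VI. Power System Example

Join buses 1 and 2 by a line of unit resistance, and buses 2 and 3 by a lossless transformer of unit reactance. The data are as follows.

- Bus 1 is a generator with $|V_1|=1$ and $p_1,q_1\in[-1,1]$.
- Bus 2 has a capacitive load: $p_2=0$ and $q_2=q$, where $0\le q\le0.09$.
- Bus 3 has no load.
- $|V_2|$ and $|V_3|$ lie in $[0.8,1.2]$.

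The cost is $p_1$, which equals the loss $|V_1-V_2|^2$.

*The first relaxation.* Put $h:=1-q$. An optimal pair, of value $d=0$, is

$$W^0=\begin{bmatrix}1&1&h\\1&1&h\\h&h&h\end{bmatrix},\qquad V^*A^0V=|V_1-V_2|^2 .$$

The multiplicity in the sense of [1] is 4.

*Nondegeneracy.* Take $\mathcal B=\emptyset$ and write $x_k:=X_{kk}$. On $\mathcal K$ we have $\tau=x_1$, $X_{23}=x_3=-x_1-x_2$, and $X_{12}=x_2+\mathrm it$ with $t=-hx_1-2x_2$. Hence

$$H=(x_1-x_2)^2+2t^2+|X_{13}-x_3|^2 .$$

Minimizing over the free entry $X_{13}$ gives

$$H-\tfrac14\|X\|_F^2\ge(1.5h^2-1)x_1^2+(6h-5.5)x_1x_2+4.5x_2^2 .$$

The right side is nonnegative for $0.91\le h\le1$. So (1) holds with $\alpha=1/4$.

*Exactness.* Put $D:=\sqrt{1-4q^2}$ and $w:=(1+D)/2-\mathrm iq$. The point $\hat V=(1,w,w)$ is feasible, with cost $\ell:=(1-D)/2$. At buses 2 and 3, take the active price $1/D$ and the reactive price $-2q/D$. With a suitable price on $|V_1|^2$, this gives a KKT pair with

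$$V^*\hat AV=\frac1D|V_2-wV_1|^2-\frac{2q}D|V_2-V_3|^2 .$$

Since $|1-w|^2=1-|w|^2=\ell$ and $D\le1$, we get

$$\hat A-A^0\succeq-\big(4q/D+\sqrt\ell+\ell\big)I,\qquad u^*A^0u\le\ell/2 .$$

For $q\le0.09$, we have $4q/D+\sqrt\ell+3\ell/2<0.47<2\alpha$, so Theorem 3 applies.

Thus, for every $0<q\le0.09$, Dual OPF returns 0 and C1 fails, while Cut OPF returns the true optimum $\ell>0$ and the optimal voltages.

The instance $q=0$ meets the assumptions of Theorem 6. Hence C2 itself holds for all small $q>0$, which shows that it is strictly weaker than C1. It also holds if, in addition, the transformer has a small resistance and a sufficiently weak line closes the loop.

## VII. Conclusions

When the relaxation of OPF is nondegenerate and its gap is at most $\gamma_0$, one second-order cone constraint built from the dual matrix removes the gap entirely. This contains the theorem of Lavaei and Low and reaches instances on which their dual is inexact. Some restriction is unavoidable unless P = NP, since multiplicity 4 alone already permits NP-hard instances. We have not tested the cut on large benchmarks, and the size of $\gamma_0$ there remains to be studied.

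## Appendix

*Proof of Theorem 5:* The lower bound is Theorem 2(3), and the last inequality follows by substitution. For the middle one, we construct a feasible point.

Write $\mathcal J:=\mathcal J(\gamma_0)$ and let $u$ be a unit top eigenvector of $X^0$. Then

$$A^0u=0,\qquad\|X^0-uu^*\|_1=2\zeta,\qquad\|X^0-uu^*\|_F\le\sqrt2\,\zeta .$$

Since $\zeta\le\rho^2/12$, we have $r_{\mathcal J}(uu^*)\ge3\rho/4$.

For Hermitian $Z$, let $\delta(Z)$ be the least-norm solution of

$$2\,\mathrm{Re}(u^*Q_j\delta)=g_j(Z),\qquad j\in\mathcal J .$$

It exists by independence, is real-linear in $Z$, and has the form $A(\eta)u$ with $\eta$ supported on $\mathcal J$. Therefore

$$|\delta(Z)|^2=\tfrac12\mathrm{tr}(A(\eta)Z)\le\tfrac12N(\eta)\|Z\|_1\le\frac{2}{3\rho}|\delta(Z)|\,\|Z\|_1 .$$

Put $\epsilon:=2\zeta/\rho$, so that $\epsilon^2\le\zeta/3$. The continuous map $x\mapsto\delta(X^0-uu^*-xx^*)$ sends the ball $|x|\le\epsilon$ into itself, because $\frac2{3\rho}(2\zeta+\epsilon^2)\le\epsilon$. By Brouwer's theorem it has a fixed point $x$. The matrix

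$$W:=(\mathrm{tr}\,W^0)(u+x)(u+x)^*$$

then satisfies $g_j(W)=g_j^0$ for $j\in\mathcal J$. Moreover,

$$\|W-W^0\|_1\le T_{\max}(2\zeta+2\epsilon+\epsilon^2)\le4T_{\max}\epsilon .$$

Applying (11) with $t_j=g_j(Z)$ shows that $\sum_jc_jg_j(Z)^2\le\chi\|Z\|_1^2$. Since $m$ is supported on $\mathcal J$, identity (3) gives

$$F(W)-d\le T_{\max}\|A^0\|\epsilon^2+16\chi T_{\max}^2\epsilon^2\le16LT_{\max}\zeta^2/\rho^2\le\gamma_0 .$$

It remains to show that $W\in\mathcal W$. On the segment from $W^0$ to $W$, we have $F\le d+\gamma_0$ by convexity, and the $g_j$ with $j\in\mathcal J$ are constant. If the segment left $\mathcal W$, some $j\notin\mathcal J$ would be at a limit at its last feasible point. This contradicts the definition of $\mathcal J(\gamma_0)$. ∎

*Proof of Theorem 6:* By (3) and (5), all solutions of the nominal Relaxed OPF are multiples of $X^0$. The nonzero value $g_j^0$ fixes the multiple, so $W^0$ is the only solution. The nominal dual solution is also unique. Indeed, the difference $\eta$ of two such solutions is supported on $\mathcal J(0)$ and satisfies $A(\eta)V^0=0$.

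Take any sequence of instances converging to the nominal one. It suffices to prove C2 for all its late members.

*Convergence of the primal solutions.* By independence and the implicit function theorem, the late members have feasible voltages converging to $V^0$. They satisfy C0, with common constants $T_{\min}$ and $T_{\max}$. By compactness, their relaxed solutions converge to $W^0$ and their gaps tend to zero.

*Convergence of the dual solutions.* The implicit function theorem also gives a matrix $VV^*+tI\succ0$, with $V$ near $V^0$, that meets the nominal equalities and meets all inequalities strictly. The matrices $Q_j$, $j\in\mathcal E$, are independent. Hence the late relaxations remain feasible under all shifts of the limit intervals up to a fixed size. Their dual optimal solutions, which are subgradients of the value function up to sign, therefore exist and are uniformly bounded. Every limit point is a nominal dual optimum, so they converge to $y^0$. We may thus keep the same $\mathcal B$ and fix a common $L$.

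*Part (i).* Suppose that no common $\alpha>0$ satisfies (1) for the late members. Along a subsequence there are then unit pairs $(X,\tau)$, in the respective spaces $\mathcal K$, with $H\to0$. A limit pair solves the nominal system (12), so $X=0$. Then $\tau g_j^0=0$ gives $\tau=0$, a contradiction. Decreasing $\alpha$ secures the rest of C2(i).

*Parts (ii) and (iii).* Choose $0<\rho<r_{\mathcal J(0)}(X^0)$ so small that the nominal sets $\mathcal J(\gamma_0)$ and $\mathcal J(0)$ agree. By compactness, the set $\mathcal J(\gamma_0)$ of each late member is contained in this nominal set. So C2(ii) holds by continuity. Since $\gamma_0>0$ is fixed and the gaps tend to zero, C2(iii) holds too. ∎

*Proof of Theorem 7:* We reduce from Subset Sum on a star, as in [2]. Let $a_2,\dots,a_n$ and $b<\sum_k a_k$ be positive integers. We may assume that no initial sum $a_2+\dots+a_k$ equals $b$.

Join bus 1 to each bus $k\ge2$ by a line of conductance $a_k$. Fix all voltage magnitudes at 1, require $q_k=0$ for $k\ge2$ and $p_1\ge2b$, and make the other limits loose. Then $V_k=\pm V_1$, so $p_k\in\{0,2a_k\}$ and $p_1=\sum_{k\ge2}p_k$. The cost is $\sum_{k\ge2}w_kp_k$.

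1) Take $w_k:=1+k/(2nb)$. The optimum is at most $2b+1$ if some subset sums to $b$, and at least $2b+2$ otherwise.

Let $l$ be the first index whose initial sum exceeds $b$. Define $v$ by $v_1=1$, $v_k=-1$ for $1<k<l$, and $v_k=1$ for $k>l$. Choose $v_l\in(-1,1)$ so that

$$W^0:=vv^T+(1-v_l^2)E_l$$

has $p_1=2b$. Assign the price $-w_l$ to $p_1$, the price $w_k$ to $p_k$, and zero to the reactive powers. The voltage prices can then be chosen so that

$$V^*A^0V=\frac12\sum_{k\ge2,\ k\ne l}a_k|w_k-w_l|\,|V_k-v_kV_1|^2 .$$

This pair is feasible and complementary, hence optimal. The null space of $A^0$ is spanned by $v$ and $e_l$.

Let $\mathcal B$ consist of the index of $p_1$. In (12), the voltage equations and the trace equation force $\tau=0$ and a zero diagonal. Hence $X=z\,\tilde ve_l^T+\bar z\,e_l\tilde v^T$ for some complex $z$, where $\tilde v:=v-v_le_l$. The equations for $q_l$ and $p_1$ give $z=0$. So the relaxation is nondegenerate.

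2) Take all $w_k=1$. Then $d=2b$, and $\gamma=0$ exactly when some subset sums to $b$. In that case an optimal solution exhibits such a subset. Running a polynomial-time algorithm for zero-gap instances and checking its output would therefore decide Subset Sum. ∎

## References

[1] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, no. 1, 2012.

[2] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

[3] B. C. Lesieutre, D. K. Molzahn, A. R. Borden, and C. L. DeMarco, "Examining the limits of the application of semidefinite programming to power flow problems," *Allerton Conference*, 2011.

[4] B. Kocuk, S. S. Dey, and X. A. Sun, "Inexactness of SDP relaxation and valid inequalities for optimal power flow," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

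[5] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," arXiv:1203.5599.

[6] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," arXiv:1311.7170.

[7] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: mesh networks," *IEEE Transactions on Power Systems*, vol. 30, no. 1, 2015.

[8] S. H. Low, "Convex relaxation of optimal power flow, Part II: exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 2, 2014.

[9] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Mathematical Programming*, vol. 193, 2022.

[10] C. Coffrin, H. Hijazi, and P. Van Hentenryck, "Strengthening the SDP relaxation of AC power flows with convex envelopes, bound tightening, and lifted nonlinear cuts," arXiv:1512.04644.

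[11] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Mathematical Programming*, vol. 146, 2014.

[12] C. Josz and D. K. Molzahn, "Lasserre hierarchy for large scale polynomial optimization in real and complex variables," arXiv:1709.04376.

[13] A. Le Franc, V. Magron, J.-B. Lasserre, M. Ruiz, and P. Panciatici, "Minimal sparsity for second-order moment-SOS relaxations of the AC-OPF problem," arXiv:2305.19232.

[14] M. F. Anjos and H. Wolkowicz, "Strengthened semidefinite relaxations via a second lifting for the Max-Cut problem," *Discrete Applied Mathematics*, vol. 119, 2002.

[15] A. Billionnet and S. Elloumi, "Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem," *Mathematical Programming*, vol. 109, 2007.

[16] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Mathematical Programming*, vol. 77, 1997.

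[17] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *IEEE Symposium on Foundations of Computer Science*, 2010.

[18] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming*, vol. 57, 1992.
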